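\documentclass{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[section]{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ind}[1]{\{#1\}}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\M}{M}

\begin{document}

\title[A short proof of convergence for the $p$-adic QR-algorithm]
{A short proof of super-linear convergence in the $p$-adic QR-algorithm
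with distinct eigenvalues in $\mathbb{F}_p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The QR-algorithm triangularizes a matrix by repeatedly factoring it and
multiplying the factors in reverse order. For an $n \times n$ matrix over $\Zp$
whose reduction has $n$ distinct eigenvalues in $\Fp$, Kulkarni and Vaccon
showed that their shifted version finds a Schur form modulo $p^N$ in at most
$(\frac23 + o(1))\, n^3 \log_2 N$ operations as $n, N \to \infty$. We give a
short self-contained proof based on one identity: each step multiplies the last
subdiagonal entry, up to a unit, by the value of the characteristic polynomial
at the shift. As in the original count, a multiply-add is one operation and
work over $\Fp$ is excluded. The bound covers the full change of basis, whose
factors we multiply from right to left.
\end{abstract}

\maketitle

\section{Introduction} \label{sec: intro}

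Over the real and complex numbers, the $QR$-algorithm is the usual way to find
the eigenvalues of a dense matrix. Eigenvalue problems with approximate input
also arise over $\Qp$, for instance in the solution of polynomial systems
\cite{Kul19}. In that setting $\GL_n(\Zp)$ takes the place of the orthogonal
group, and a basic task is the following.

\begin{problem}
Let $M \in \M_n(\Zp)$ have all its eigenvalues in $\Zp$. From $M$ modulo $p^N$,
find $U \in \GL_n(\Zp)$ and an upper triangular $T$, called a \emph{Schur form},
with $MU = UT + O(p^N)$.
\end{problem}

One approach goes through the characteristic polynomial, whose precision was
studied by Caruso, Roe and Vaccon \cite{CRV17}. Kulkarni \cite{Kul19} introduced
a $p$-adic $QR$-algorithm with constant shifts and linear convergence, and
suggested that Rayleigh shifts would accelerate it. Kulkarni and Vaccon
\cite{KV20} carried this out. The purpose of this article is to give a simpler
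proof of their main result \cite[Theorem~5.1.1]{KV20}. Their algorithm is
recalled below as Algorithm~\ref{algo: main}.

\begin{theorem*}[\ref{thm: main}]
Let $M \in \M_n(\Zp)$ be given modulo $p^N$, and suppose that its characteristic
polynomial has $n$ distinct roots in $\Fp$.
\begin{enumerate}[(a)]
\item Algorithm~\ref{algo: main} returns a Schur form $T$ and $U \in \GL_n(\Zp)$
with $MU = UT + O(p^N)$, using at most
$\frac23 n^3 \log_2 N + O(n^3 + n^2 \log_2 N)$ operations at $N$ digits of
precision.
\item The diagonal entries of $T$ are the eigenvalues of $M$ modulo $p^N$.
\item Another $O(n^3)$ operations give, modulo $p^N$, a basis of $\Zp^n$
consisting of eigenvectors of $M$.
\end{enumerate}
\end{theorem*}

The implied constants are absolute, so the error term is $o(n^3 \log_2 N)$ as
$n$ and $N$ tend to infinity. We count operations as in \cite{KV20}: a
multiply-add is one operation, and computations over $\Fp$, such as
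root-finding, are not charged. The iteration and its output are also those of
\cite{KV20}. The one difference in implementation is that we store the factors
of $U$, multiply them from right to left, and then recover $T$ from $U$. This
lets the constant $\frac23$ cover the entries outside the deflated block as
well (see Remark~\ref{rem: order}).

The proof in \cite{KV20} passes through a theory of sorted matrices and
clusters of eigenvalues. It combines Wilkinson's lemma on products of
$QR$-factors (Lemma~2.3.1 there), a Hensel factorization of the characteristic
polynomial (Lemma~3.0.4), a block analysis of the iteration (Lemma~4.1.1 and
its two corollaries), and a study of trace shifts (Propositions~4.2.1
and~4.2.2). A separate argument restores the sorted form after each deflation.
We replace all of this by Proposition~\ref{prop: round}, an exact formula for a
single step, which both starts the iteration after a deflation and makes it
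converge quadratically. We do not treat the results of \cite{KV20} on
eigenvalues that coincide modulo $p$, which the theorem does not need.

The ideas behind this formula are classical over $\mathbb{C}$. Its proof is the
argument that a shift equal to an eigenvalue deflates an unreduced Hessenberg
matrix in one step (\cite[Theorem~7.5.1]{GVL13}; see also \cite{MVD18}), read
modulo $p$. Controlling the last subdiagonal entry by the last pivot is
standard too: see the local convergence analysis in \cite[Chapter~2]{Ste01}, or
the proof of \cite[Lemma~4.1]{BGS22}. Our order of multiplication is the
backward accumulation of \cite[Section~5.1.6]{GVL13}. The observation made here
is that every shift used by the algorithm is exact modulo $p$, so that the
one-step deflation argument accounts for the whole iteration.

The rest of this section fixes notation and describes the formula.
Section~\ref{sec: background} recalls two elimination procedures and their
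costs. The formula is proved in Section~\ref{sec: iteration} and the theorem in
Section~\ref{sec: main}. Section~\ref{sec: implementation} contains two remarks
on implementation.

\subsection{Notation}

We write $\cO := \Zp/p^N\Zp$. The $(i,j)$-th entry of a matrix $A$ is
$A\ind{i,j}$, its characteristic polynomial is $\chi_A$, and $A \oplus B$ is the
block diagonal matrix with blocks $A$ and $B$. A matrix $H \in \M_k(\cO)$ is
\emph{Hessenberg} if $H\ind{i,j} = 0$ for $i > j+1$. For $k \geq 2$, its last
subdiagonal entry is denoted by $\epsilon(H) := H\ind{k,k-1}$.

\subsection{The iteration step}

Let $H \in \M_k(\cO)$ be Hessenberg and let $\mu \in \cO$.

\begin{definition}
A \emph{$QR$-round with shift $\mu$} factors $H - \mu I = QR$, with $Q$
invertible and $R$ upper triangular, by the elimination in
Lemma~\ref{lem: cost}. It then replaces $H$ by $H' := RQ + \mu I = Q^{-1}HQ$.
\end{definition}

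\begin{definition}
The \emph{bottom block} of $H$ is the largest lower-right square submatrix $B$
whose subdiagonal entries are all units. The shift $\mu$ is \emph{admissible}
if $\chi_B(\mu) \equiv 0 \pmod p$.
\end{definition}

Our formula says that if $\chi_H$ is square-free modulo $p$ and $\mu$ is
admissible, then
\[
  \epsilon(H') = (\text{unit}) \cdot \chi_H(\mu) \cdot \epsilon(H).
\]

\section{Background} \label{sec: background}

\subsection{Precision and cost}

Computing at $N$ digits of precision means computing exactly in $\cO$. An
element of $\cO$, or a square matrix over $\cO$, is invertible if and only if it
is invertible modulo $p$. In particular, every lift of a matrix in $\GL_n(\cO)$
lies in $\GL_n(\Zp)$. Of any two elements of $\cO$, one divides the other, so
elimination with pivoting never leaves $\cO$.

An \emph{operation} is a sum, a product, an update $a \pm bc$, or a division
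(given $a \mid b$, find some $c$ with $b = ac$). Swaps and comparisons are free.
This agrees with \cite[Remark~2.1.6 and Table~1]{KV20}, where factoring an
$n \times n$ Hessenberg matrix has leading cost $\frac12 n^2$. Products and
inverses of $n \times n$ matrices cost $O(n^3)$ operations.

\subsection{Hessenberg forms and $QR$-factorizations} \label{sec: hessenberg}

Any matrix in $\M_n(\cO)$ can be conjugated to a Hessenberg matrix in $O(n^3)$
operations, change of basis included (compare \cite[Proposition~3.2]{CRV17}).
For $i = n, \ldots, 3$, one of the first $i-1$ entries of row $i$ divides the
others. Swap it into column $i-1$, clear the entries to its left by column
operations, and apply the inverse row operations. Only indices less than $i$
are involved, so no zero already created is disturbed.

\begin{lemma} \label{lem: cost}
A $QR$-round on a Hessenberg matrix $H \in \M_k(\cO)$ produces a Hessenberg
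matrix in at most $k^2 + 3k$ operations. It yields $Q$ in a factored form from
which $QW$ can be computed in at most $k^2$ operations, for any
$W \in \M_k(\cO)$.
\end{lemma}

\begin{proof}
Start from $H - \mu I$. For $i = 1, \ldots, k-1$, swap rows $i$ and $i+1$ if
necessary so that the $(i,i)$ entry divides the $(i+1,i)$ entry, and clear the
latter by a row operation. This costs $k-i+1$ operations. We obtain $R$ and
$Q = G_1 \cdots G_{k-1}$, where $G_i$ undoes the $i$-th step.

Now multiply $R$ on the right by $G_1, \ldots, G_{k-1}$ in turn. The factor
$G_i$ acts on columns $i$ and $i+1$, which at that moment vanish below row
$i+1$. So it costs $i+1$ operations, and $RQ$ is Hessenberg. With the two
shifts, the total is $(k-1)(k+2) + 2k \leq k^2 + 3k$. Finally, $QW$ is obtained
from $W$ by swaps and $k-1$ row operations of length $k$.
\end{proof}

\section{The shifted $QR$-iteration} \label{sec: iteration}

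In this section $H \in \M_k(\cO)$ is Hessenberg, $k \geq 2$, and $\chi_H$ is
square-free modulo $p$.

\begin{proposition} \label{prop: round}
Let $H'$ be the result of a $QR$-round on $H$ with an admissible shift $\mu$.
Then the last row of $H' - \mu I$ vanishes modulo $p$, and
$\epsilon(H') = u \, \chi_H(\mu) \, \epsilon(H)$ for some unit $u$.
\end{proposition}

\begin{proof}
Let $B$ be the bottom block, so that
\[
  H \equiv \begin{bmatrix} A & * \\ 0 & B \end{bmatrix} \pmod p,
\]
with $A$ possibly empty. Modulo $p$, the product $\chi_A \chi_B$ is square-free
and $\mu$ is a root of $\chi_B$, so $A - \mu I$ is invertible. Delete from
$H - \mu I$ the last column and the row through the top of $B$. What remains is
invertible: modulo $p$ it is block triangular, and its diagonal blocks are
$A - \mu I$ and a (possibly empty) triangular matrix whose diagonal is the
subdiagonal of $B$.

Hence the first $k-1$ columns of $H - \mu I = QR$ are independent modulo $p$,
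and so are those of $R$. Writing $r_i := R\ind{i,i}$, this says that
$r_1, \ldots, r_{k-1}$ are units. Taking determinants, $r_k$ is a unit times
$\chi_H(\mu)$, which is divisible by $p$. The last row of $H' - \mu I = RQ$ is a
multiple of $r_k$, and the first claim follows.

Next, $H'R = RQR + \mu R = RH$. Since $H$ and $H'$ are Hessenberg, the
subdiagonal entries of this identity read
\begin{equation} \label{eq: subdiagonal}
  H'\ind{i+1,i} \, r_i = r_{i+1} \, H\ind{i+1,i}, \qquad 1 \leq i \leq k-1.
\end{equation}
The case $i = k-1$ is the second claim.
\end{proof}

\begin{corollary} \label{cor: doubling}
If $p \mid \epsilon(H)$, then the shift $\mu = H\ind{k,k}$ is admissible, and a
$QR$-round with this shift gives $\epsilon(H)^2 \mid \epsilon(H')$.
\end{corollary}

\begin{proof}
The bottom block is the $1 \times 1$ matrix $[\mu]$, so $\mu$ is admissible. The
last row of $H - \mu I$ is $(0, \ldots, 0, \epsilon(H), 0)$, so
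$\epsilon(H) \mid \chi_H(\mu)$. Apply Proposition~\ref{prop: round}.
\end{proof}

\section{The main algorithm} \label{sec: main}

Algorithm~\ref{algo: main} is \cite[Algorithm~5.1]{KV20}, with its subroutines
written out for the matrices in the theorem. At the two places marked
\texttt{Fail}, the original switches to a linearly convergent method. We will
see that this never happens.

\begin{algorithm}[ht]
\caption{The algorithm of Kulkarni and Vaccon}
\label{algo: main}
\begin{algorithmic}[1]
\REQUIRE $M \in \M_n(\cO)$ such that $\chi_M$ has $n$ distinct roots in $\Fp$.
\ENSURE An upper triangular $T$ and $U \in \GL_n(\cO)$ with $MU = UT$.
\STATE \label{step: sort}
  Conjugate $M$ by a lift of a matrix that triangularizes it modulo $p$.
\STATE \label{step: hessenberg}
  Reduce the result to a Hessenberg matrix $H = U_0^{-1} M U_0$ as in
  Section~\ref{sec: hessenberg}.
\FOR{$k = n, n-1, \ldots, 2$}
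  \STATE \label{step: first}
    Choose an admissible shift $\mu$ and apply a $QR$-round with this shift
    to $H$.
  \STATE \label{step: test one}
    \texttt{Fail} if the last row of $H - \mu I$ is non-zero modulo $p$.
  \REPEAT
    \STATE \label{step: rayleigh}
      Set $\epsilon_{\mathrm{old}} := \epsilon(H)$ and apply a $QR$-round with
      shift $H\ind{k,k}$ to $H$.
    \STATE \label{step: test two}
      \texttt{Fail} if $\epsilon_{\mathrm{old}}^2 \nmid \epsilon(H)$.
  \UNTIL{$\epsilon(H) = 0$}
  \STATE Deflate: delete the last row and column of $H$.
\ENDFOR
\STATE \label{step: accumulate}
  With $Q_1, \ldots, Q_s$ the $Q$-factors of all the rounds in order, compute
  $V := (Q_1 \oplus I) \cdots (Q_s \oplus I) \in \GL_n(\cO)$ from right to left.
\STATE \label{step: output}
  Return $U := U_0 V$ and $T := U^{-1} M U$.
\end{algorithmic}
\end{algorithm}

The remaining features of the original have no effect on such input. It first
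scales $M$ to norm $1$, but $M \not\equiv 0 \pmod p$ as soon as $n \geq 2$. Its
Hessenberg reduction \cite[Procedure~4.2]{KV20} has a failure exit, which
requires the last diagonal block after step~\ref{step: sort} to have size
greater than $1$. Its test for a size-sorted matrix is
step~\ref{step: test one}, because $\mu$ has multiplicity $m = 1$ modulo $p$.
Its inner loop \cite[Algorithm~4.3]{KV20} shifts by the mean of the last $m$
diagonal entries, which is step~\ref{step: rayleigh}. That loop is run on
$H - \mu I$ and $\mu I$ is added back afterwards, which changes none of the
factorizations.

\subsection{Proof of the Main Theorem}

\begin{theorem} \label{thm: main}
Let $M \in \M_n(\Zp)$ be given modulo $p^N$, and suppose that its characteristic
polynomial has $n$ distinct roots in $\Fp$.
\begin{enumerate}[(a)]
\item Algorithm~\ref{algo: main} returns a Schur form $T$ and $U \in \GL_n(\Zp)$
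with $MU = UT + O(p^N)$, using at most
$\frac23 n^3 \log_2 N + O(n^3 + n^2 \log_2 N)$ operations at $N$ digits of
precision.
\item The diagonal entries of $T$ are the eigenvalues of $M$ modulo $p^N$.
\item Another $O(n^3)$ operations give, modulo $p^N$, a basis of $\Zp^n$
consisting of eigenvectors of $M$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Convergence.} Throughout the loop, the transformations made so far
conjugate $M$ over $\cO$ to
\[
  \begin{bmatrix} H & * \\ 0 & T' \end{bmatrix},
  \qquad H \text{ Hessenberg}, \quad T' \text{ upper triangular}.
\]
Indeed, $T'$ is empty at first, and the shape is preserved both by conjugation
by $Q \oplus I$ and by deflation when $\epsilon(H) = 0$. Thus $\chi_H$ divides
$\chi_M$, so modulo $p$ it is square-free and splits. In particular, an
admissible shift exists in step~\ref{step: first}.

By Proposition~\ref{prop: round}, step~\ref{step: test one} is passed, and then
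$p \mid \epsilon(H)$. By Corollary~\ref{cor: doubling},
step~\ref{step: test two} is always passed, and $p^{2^j} \mid \epsilon(H)$ after
$j$ executions of step~\ref{step: rayleigh}. So there are at most
$\log_2 N + 2$ rounds for each $k$. At the end $H$ has size $1$, and $T$ is
upper triangular.

\smallskip
\emph{Cost.} The sizes of $Q_1, \ldots, Q_s$ do not increase. Hence, when
step~\ref{step: accumulate} reaches a factor $Q_j$ of size $k$, the product of
the later factors has the form $W \oplus I$ with $W \in \M_k(\cO)$, and only
$Q_j W$ has to be computed. By Lemma~\ref{lem: cost}, a round of size $k$ costs
at most $2k^2 + 3k$ operations, including its share of
step~\ref{step: accumulate}. Steps~\ref{step: sort}, \ref{step: hessenberg}
and~\ref{step: output} cost $O(n^3)$. The total is at most
\[
  (\log_2 N + 2) \sum_{k=2}^{n} (2k^2 + 3k) + O(n^3)
  = \tfrac23 n^3 \log_2 N + O(n^3 + n^2 \log_2 N).
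\]
Any lifts of $T$ and $U$ to $\Zp$, with $T$ kept triangular, now satisfy (a).

\smallskip
\emph{Eigenvalues and eigenvectors.} The entries $t_i := T\ind{i,i}$ reduce to
the roots of $\chi_M$ in $\Fp$, so $t_i - t_j$ is a unit for $i \neq j$. Back
substitution therefore solves $Tx_j = t_j x_j$ over $\cO$, with the $j$-th
coordinate of $x_j$ equal to $1$ and the later ones equal to $0$. In $O(n^3)$
operations we obtain $U[x_1 \ \cdots \ x_n]$, and any lift $P \in \GL_n(\Zp)$ of
this matrix satisfies
\[
  P^{-1} M P \equiv \operatorname{diag}(t_1, \ldots, t_n) \pmod{p^N}.
\]
Fix $j$. By Hensel's lemma, the simple root $t_j \bmod p$ lifts to a root
$\lambda_j \in \Zp$ of $\chi_M$. Write an eigenvector for $\lambda_j$ as $Pw$,
scaled so that $w \in \Zp^n$ is non-zero modulo $p$. Then
$(t_i - \lambda_j) w_i \equiv 0 \pmod{p^N}$ for all $i$. For $i \neq j$ the first
factor is a unit, so $w_i \equiv 0 \pmod{p^N}$. Hence $w_j$ is a unit and
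$\lambda_j \equiv t_j \pmod{p^N}$, which is (b). Moreover, the eigenvector
$Pw/w_j$ is congruent modulo $p^N$ to the $j$-th column of $P$. Since
$P \in \GL_n(\Zp)$, these $n$ eigenvectors form a basis of $\Zp^n$, and so of
$\Qp^n$. This is (c).
\end{proof}

\section{Remarks on implementation} \label{sec: implementation}

Neither remark is needed for Theorem~\ref{thm: main}.

\begin{remark}[The order of multiplication] \label{rem: order}
The count in \cite{KV20} charges about $2k^2$ operations for a round on a
deflated matrix of size $k$. This pays for updating $H$ and a $k \times k$
transformation. Updating the full $n \times n$ matrix $U$ after every round
would bring the charge to about $k^2 + nk$, and the sum above would have leading
constant $\frac56$. Step~\ref{step: accumulate} produces the same $U$ within the
constant $\frac23$, at the price of storing $O(n^2 (1 + \log_2 N))$ multipliers
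and swaps.
\end{remark}

\begin{remark}[Work over the residue field]
Apart from finding the roots of $\chi_M$ in $\Fp$ once, the uncharged work can
be done in $O(n^3)$ operations of $\Fp$.

Cut the first Hessenberg matrix, taken modulo $p$, into diagonal blocks at its
zero subdiagonal entries. Compute the characteristic polynomials of the blocks,
in time cubic in their sizes \cite[Section~2.2.4]{Coh93}, and evaluate them at
the $n$ roots to list the eigenvalues of each block. These lists supply all the
shifts in step~\ref{step: first}. Indeed, by \eqref{eq: subdiagonal} a round
with an admissible shift keeps every cut, and can create a new one only above
the last row. If there is a cut after row $j$, then $H'R = RH$ shows that the
leading $j \times j$ submatrices of $H$ and $H'$ are conjugate modulo $p$, since
that of $R$ is invertible. So each block keeps its eigenvalues, except that
$\mu$ splits off from the bottom block.

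Finally, the proof of Theorem~\ref{thm: main} never uses the triangular shape
produced by step~\ref{step: sort}. That step can therefore be omitted, or
carried out in $O(n^3)$ operations of $\Fp$ by running the other steps with
$N = 1$.
\end{remark}

\end{document}
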